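# How Native Noise Makes Exact Quantum Machine Unlearning Cheaper than Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact unlearning must return a model with precisely the distribution of a model retrained without the deleted data. Native noise can bring the original and retrained quantum neural network (QNN) closer together, but this proximity certifies nothing by itself. We show that native noise allows the measurement shots recorded during ordinary parameter-shift training to be converted into an exact sample of the retraining run. With readout depolarization $q$ and arbitrary unknown interleaved noise, the expected number of new shots, as a fraction of retraining, is at most $O(q^{-1/2})$ times the mean distance between the two trajectories. For $K$ gradient steps with $M$ shots per circuit, deleting $F$ from $D$ therefore has a cost bounded independently of $|D|$, without convexity or contraction. For contractive one-parameter models, the optimal cost is $\Theta(KM\min\{|D|,|F|/\sqrt q\})$, apart from an additive $O(K)$ loss in the lower bound. The noise is necessary. Without it, deleting one example from a single-qubit model can cost as much as repeating every step after the first, even with coherent access to the data. Phase damping and amplitude damping at readout also leave a cost linear in $|D|$.

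## 1 Introduction

A request to delete training data is fully honored when the resulting model is distributed as though those data had never been used. Retraining meets this standard. For a QNN it is expensive, because every gradient coordinate of every example is estimated from repeated circuit executions. With quantum data, each execution also consumes a copy of a state.

Anonymous (2026) asked whether the noise already present in quantum hardware helps with deletion. They bounded the Wasserstein distance between the original and retrained model distributions, and observed that some channels shorten heuristic unlearning. They also proved that this distance can be arbitrarily small while the two distributions remain perfectly distinguishable. Their work leaves open whether proximity yields either a removal guarantee or a provable saving. Their explicit channel bounds also require readout-only noise and global contraction.

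The obvious route to a guarantee treats native noise as privacy noise that hides the deleted example. Sedrakyan et al. (2026) argue that it is a poor substitute for calibrated noise in that role. We give it a different role. Deleting one example moves every later iterate slightly, so almost all recorded shots were taken at slightly wrong parameters. This leads to our question: *Does native noise allow those shots to be corrected exactly, at a cost proportional to how far the parameters moved?*

We answer affirmatively and show that the resulting rate is optimal:

- **Exact unlearning from geometric proximity.** We reproduce the law of the entire retraining run, at a cost proportional to the trajectory discrepancy (Theorem 1). Training is unchanged, and only a lower bound on the noise level must be known.
- **Cost independent of dataset size.** For gradient descent on any such QNN, the expected cost is bounded independently of $|D|$. When training converges to a stable minimum, the cost per step stays bounded over exponentially long horizons (Theorem 2).
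- **Matching lower bounds.** The rate $|F|/\sqrt q$ is optimal even for an unlearner with a perfect quantum computer (Theorem 3). If the readout can produce a deterministic outcome, a constant fraction of retraining can be unavoidable (Theorem 4).

## 2 Related Works & Preliminaries

**Machine Unlearning.** Efficient exact methods typically design the learner for deletion, through quantization (Ginart et al., 2019), sharding (Bourtoule et al., 2021), or total-variation stability (Ullah et al., 2021). From Ullah et al. we take the view of unlearning as a coupling of two training runs, and the requirement that stored state also be unlearned. Their coupling keeps the iterates identical until a rejection forces recomputation, and it trades accuracy against the rejection probability. Ours lets all iterates move and couples individual measurements whose probabilities are unknown. Wu et al. (2020) reuse cached training computations to approximate retraining.

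**Shot Reuse & Exact Sampling.** Signed combinations of circuits give unbiased expectation values at other rotation angles (Koczor et al., 2024), and their samples can be reweighted across parameter settings (Santos et al., 2026). Exact unlearning needs the correct distribution of outcomes, which is a Bernoulli-factory problem (Keane & O'Brien, 1994; Nacu & Peres, 2005). It is well known there that exact simulation is sensitive to probabilities near $0$ and $1$. Our subroutines use the pairing trick of von Neumann (1951), a variant of the thinned random walk of Huber (2016), and the two-coin method of Gonçalves et al. (2017).

**Quantum Machine Unlearning.** Most existing studies are empirical (Chen & Zhang, 2026; Su et al., 2026). Ding et al. (2026) record classical shadows during training, apply a Newton correction, and bound the parameter distance to the retrained minimizer. Ngo et al. (2026) combine shot noise with added Gaussian noise for private training. Our trajectory analysis builds on the recursion of Anonymous (2026), which follows Hardt et al. (2016). We know of no earlier exact method for unmodified QNN training whose cost is sublinear in $|D|$, and no earlier lower bound on this cost.

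## 3 Exact Unlearning under Quantum Noise

Section 3.1 fixes the model. Section 3.2 moves one shot between parameter values. Section 3.3 applies this operation along a training run.

### 3.1 Noisy Training and Its Record

Let $R=D\setminus F$, and write $n=|D|$, $m=|F|$, $r=|R|$, with $1\le m\le n/2$.

The QNN has $d$ parameters. Each enters once, through a gate $e^{-i\theta_jP_j/2}$ with $P_j$ a Pauli string. The input states, the other gates and the noise channels are arbitrary, but do not depend on $\theta$. A *shot* on input $x$ returns an independent bit that equals $1$ with probability $p_x(\theta)$. The prediction is $f_\theta(x)=2p_x(\theta)-1$.

We use the loss $\alpha f^2/2-yf$ with $|y|\le1$. Taking $\alpha=1$ gives squared loss up to a constant, and $\alpha=0$ gives linear loss. Training on $Z\in\{D,R\}$ starts from a data-independent $\theta_0$ and makes $K$ updates

$$
\theta_{k+1}=(1-\eta\lambda)\theta_k-\frac{\eta}{|Z|}\sum_{z\in Z}\widehat g_z,
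\qquad
\widehat g_{z,j}=(\alpha\widehat f-y)\,\frac{\widehat f_{j,+}-\widehat f_{j,-}}2, \tag{1}
$$

where $\eta>0$ and $0\le\eta\lambda\le1$. The estimates $\widehat f$ and $\widehat f_{j,\pm}$ each use $M$ separate shots, at $\theta_k$ and $\theta_k\pm\frac\pi2e_j$ respectively. This is the unbiased estimator of Sweke et al. (2020). When $\alpha=0$, the shots for $\widehat f$ are omitted.

Each example thus uses $J=2d+\alpha$ circuits per step, and retraining costs

$$N_R=rJMK$$

shots. We write $T_Z$ for the mean of the update map (1), and $P_Z$ for the law of $\theta_K$. The *record* of a run consists of $\theta_0$ and all measured bits.

**Definition 1 (Exact unlearning).** *An unlearner receives $F$ and the record of training on $D$. It is* exact *if its output model has law $P_R$. It is* record-exact *if it outputs a record with the law of the record of training on $R$. Its cost $Q$ is the number of new shots it takes.*

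Along any one coordinate, $p_x$ is a sinusoid $\bar p+A\cos(t-t_0)$ with $0\le A\le\min\{\bar p,1-\bar p\}$. We only need noise to make the last inequality strict by a known factor.

**Definition 2 ($q$-noisy QNN).** *For $0<q\le1$, a QNN is $q$-noisy if all these sinusoids satisfy $A\le(1-q)\min\{\bar p,1-\bar p\}$.*

Readout depolarization $\rho\mapsto(1-q)\rho+qI/2$ makes a QNN $q$-noisy, whatever other noise is present. So does a readout bit flip of probability $q/2$. Depolarization after each trainable single-qubit gate also suffices, with $q/2$ in place of $q$. Appendix A verifies these statements.

### 3.2 Transporting a Single Shot

**Proposition 1 (Shot transport).** *For a $q$-noisy QNN, there is a procedure that takes $q,\theta,\theta'$ and a bit $X\sim\mathrm{Bernoulli}(p_x(\theta))$, and returns $X'\sim\mathrm{Bernoulli}(p_x(\theta'))$. It accesses the QNN only through shots on $x$, and*

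$$
\mathbb E[\text{new shots}]\le\frac{821}{\sqrt q}\,\|\theta-\theta'\|_1,
\qquad
\Pr[X'\ne X]\le4\|\theta-\theta'\|_1. \tag{2}
$$

For nearby parameters, the procedure usually returns $X$ without running a circuit. Occasionally it compares $X$ with fresh shots at shifted angles and proposes a flip.

The main difficulty is that a parameter-shift identity contains a subtraction, which must be implemented with actual probabilities. Noise makes this possible, because the odds of an outcome change by at most a factor of two over a shift of order $\sqrt q$. A final filter rejects most proposals, so that the flip probability in (2) does not depend on $q$. Appendix B.1 gives the procedure and its proof.

### 3.3 From Geometric Discrepancy to Unlearning Cost

The unlearner sets $\theta_0'=\theta_0$ and repeats the following for $k=0,\dots,K-1$.

1. Take each step-$k$ bit of each retained example. If it was measured at $\theta_k+s$, transport it to $\theta_k'+s$, using fresh randomness.
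2. Compute $\theta_{k+1}'$ from the transported bits, using the update rule for $R$.

It then discards the old record. Let $\Delta_k=\theta_k-\theta_k'$.

**Theorem 1 (Exact unlearning at the cost of the discrepancy).** *For every $q$-noisy QNN, this unlearner is record-exact and*

$$
\frac{\mathbb EQ}{N_R}\le\frac{821}{\sqrt q}\cdot\frac1K\sum_{k=0}^{K-1}\mathbb E\|\Delta_k\|_1. \tag{3}
$$

*The same holds if (1) is replaced by any update rule computed from the record so far, such as Adam.*

The forgotten examples are never measured again. Since the output is a correctly distributed record, the procedure can be repeated for any sequence of requests chosen independently of the algorithm's randomness.

Equation (3) involves the discrepancy under our particular coupling. Independent shots would typically separate the runs by order $(nM)^{-1/2}$, even if nothing were deleted. Transported shots rarely differ, and this gives separation of order $m/n$.

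**Theorem 2 (Cost independent of dataset size).** *Consider a $q$-noisy QNN trained by (1).*

*(a) Let $c\ge1/2$ be a Lipschitz constant of $T_R$. The value $c=1+3\eta d$ is always valid. With $B=7\eta\sqrt d+288\eta^2d^{3/2}$,*

$$
\mathbb EQ\le821\,J\sqrt d\,B\Big(\sum_{j<K}c^j\Big)\frac{KMm}{\sqrt q}. \tag{4}
$$

*(b) Fix $d,\eta,\theta_0$ and a Lipschitz $C^1$ map $T$ whose orbit from $\theta_0$ converges to a point $\theta^*$ with $\|\nabla T(\theta^*)\|_2<1$. There are $\xi,b,C>0$, depending only on these objects, with the following property. If $T_R$ and its Jacobian are uniformly within $\xi$ of those of $T$, $m\le\xi n$, and $K\le e^{bn}$, then*

$$
\mathbb EQ\le C\,\frac{KMm}{\sqrt q}. \tag{5}
$$

Neither bound grows with $n$, whereas retraining is linear in $n$. Appendices B.2 and B.3 prove both theorems.

Part (b) covers nonconvex training. For i.i.d. data, take $T$ to be the population update. The losses are bounded trigonometric polynomials in a fixed finite-dimensional space. By the law of large numbers, the closeness condition therefore holds with probability tending to one when $m=o(n)$. Suppose also that $\lambda>0$, $\eta<1/(3d+\lambda)$, and the population objective has only nondegenerate critical points. Gradient descent then converges to a local minimum from almost every $\theta_0$ (Lee et al., 2016), which gives the condition on $T$.

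## 4 The Necessity of Noise

Our lower bounds use a one-parameter circuit $R_y(\theta)$, a Pauli-$Z$ readout, linear loss, and

$$\eta=1/8,\qquad 1-\eta\lambda=1/e. \tag{6}$$

The mean update is then $1/2$-Lipschitz, so the hardness does not come from unstable optimization.

The retained examples share a quantum state with an unknown angle $\varphi$. The unlearner knows everything else and must be correct for every $\varphi$. It may use unlimited noiseless quantum computation, and it only has to reproduce the law of the final model.

### 4.1 Optimal Dependence on the Noise Strength

Here $Q$ counts fresh copies of the retained state, on which any joint measurement is allowed. A shot is one possible use of one copy.

**Theorem 3 (Matching lower bound).** *For every $n,M,K$, every $1\le m\le n/2$, and readout depolarization $0<q\le1/16$, there is such a family on two qubits for which every exact unlearner satisfies*

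$$
\sup_\varphi\mathbb E_\varphi Q\ge(K-1)\left(\frac M{150}\min\Big\{n,\frac m{\sqrt q}\Big\}-1\right). \tag{7}
$$

In this family the retrained model carries more Fisher information about $\varphi$ than the whole original record. The difference must come from fresh copies, each of which supplies at most one unit. Appendix C.1 gives the proof.

### 4.2 Channels That Do Not Help

Now $Q$ counts queries to the unitary that prepares the retained state. Inverse and controlled queries are allowed. We also relax exactness: the output law need only be at most $e^\epsilon P_R$ on every event. This includes $(\epsilon,0)$-approximate unlearning.

**Theorem 4 (Linear cost without two-sided noise).** *Fix $K\ge2$, $M$, and $\epsilon<\infty$, and let $m=1$. For each readout below, there is a single-qubit family and an angle $\varphi_0$ at which every such unlearner satisfies the following with probability $1-o(1)$ as $n\to\infty$.*

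*(a) With no noise, or with readout phase damping, $Q\ge(1-1/K)N_R$.*

*(b) With readout amplitude damping of fixed strength $\gamma<1$, $Q\ge\frac{1-\gamma}3(1-1/K)N_R$.*

Part (a) is attained by reusing the shots at $\theta_0$ and repeating all the others. Appendix C.2 gives the proof.

Table 1 combines Theorems 2–4 with the option of retraining.

**Table 1:** Optimal worst-case expected cost of exact unlearning for one-parameter QNNs with linear loss, the constants (6), and $K\ge2$. The first two rows assume $q\le1/16$ and $M\min\{n,m/\sqrt q\}\ge300$. The last two take $m=1$ and $n\to\infty$.

| Readout channel | Parameter | Optimal cost |
|---|---|---|
| Depolarization | $q$ | $\Theta(KM\min\{n,m/\sqrt q\})$ |
| Bit flip | $q/2$ | $\Theta(KM\min\{n,m/\sqrt q\})$ |
| Amplitude damping | fixed $\gamma<1$ | $\Theta(KMn)$ |
| Noiseless / Phase damping | any | $(1-1/K-o(1))\,N_R$ |

## 5 Conclusion

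Native noise determines whether recorded quantum training can be reused for exact deletion. When both readout outcomes remain uncertain, a small trajectory discrepancy gives a proportionally small unlearning cost, and the optimal conversion factor is of order $q^{-1/2}$. When an outcome can be certain, the cost can stay linear in the dataset size however close the trajectories are.

**Limitations.** We count shots. The record must be stored, and a direct implementation reads all of it. The constants and powers of $d$ are not optimized, so we claim no saving on small datasets. We assume binary readouts and a device that does not drift. The guarantee concerns the state after deletion, not an observer who compares the old and new models.

The lower bounds use unknown input states, linear loss, fixed initialization and exact arithmetic. They do not cover $(\epsilon,\delta)$-unlearning with $\delta>0$. They also concern a given training rule: randomly flipping the bits during training makes any QNN $q$-noisy.

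## A Preliminaries

**Sinusoids.** Conjugation by $e^{-itP/2}$ is affine in $(\cos t,\sin t)$, and the rest of the circuit is linear. Hence the outcome probability $p(t)$ along one coordinate is a sinusoid, and

$$p(t+x)-p(t-x)=2p'(t)\sin x. \tag{8}$$

Taking $x=\pi/2$ shows that all first and second partial derivatives of $f$ have magnitude at most $1$. The entries of the loss gradient and Hessian are therefore bounded by $2$ and $3$. It follows that $T_R$ is $(1+3\eta d)$-Lipschitz. Also, $T_D-T_R$ is $\eta m/n$ times the difference between the mean loss gradients on $R$ and $F$, so

$$\|T_D(\theta)-T_R(\theta)\|_2\le4\eta\sqrt d\,m/n. \tag{9}$$

**Readout noise.** Depolarization $q$ and bit flip $q/2$ both force $q/2\le p\le1-q/2$. Thus

$$A\le\min\{\bar p,1-\bar p\}-q/2\le(1-q)\min\{\bar p,1-\bar p\}.$$

**Gate noise.** Suppose a single-qubit rotation about $P$ is followed by depolarization $q$. This channel applies each nonidentity Pauli with probability $q/4$. Let $p_0$ be the probability of either given outcome with this one channel removed.

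Applying $P$ shifts $t$ by $\pi$. The other two Paulis together contribute a nonnegative constant, because $\rho_t+P\rho_tP$ does not depend on $t$. Therefore

$$p(t)=(1-3q/4)\,p_0(t)+(q/4)\,p_0(t+\pi)+\text{constant}.$$

The ratio of amplitude to mean is at most $(1-q)/(1-q/2)\le1-q/2$.

**Lemma 1 (Slowly varying odds).** *In a $q$-noisy QNN, either $p$ is identically $0$ or $1$, or $\log\frac p{1-p}$ is $\sqrt{2/q}$-Lipschitz.*

*Proof.* For $0\le V\le1-q$, the identity $(1+V\cos t)^2-(1-V^2)\sin^2t=(V+\cos t)^2$ gives

$$\frac{V|\sin t|}{1+V\cos t}\le\frac V{\sqrt{1-V^2}}\le\frac{1-q}{\sqrt{q(2-q)}}\le\frac1{\sqrt{2q}}.$$

This bounds both $|p'|/p$ and $|p'|/(1-p)$. Their sum is the magnitude of the derivative of the log-odds. □

## B Proofs of the Upper Bounds

### B.1 Shot Transport

**Lemma 2 (Odds coin).** *Suppose a source emits i.i.d. symbols "up" and "down", with unknown odds $\rho=\Pr[\mathrm{down}]/\Pr[\mathrm{up}]\le2$. A $\mathrm{Bernoulli}(\rho/16)$ bit can be generated using at most $16$ symbols in expectation.*

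*Proof.* For $h\ge1$, set $\Lambda_h=4(1+1/h)^2$ and $x_h=\rho/\Lambda_h\le1/2$. Begin at stage $1$.

Stage $h$ starts a walk at height $h$. An up symbol raises the walk by one. A down symbol lowers it by one with probability $1/\Lambda_h$, and otherwise does nothing. If the walk reaches $0$, output $1$. If it reaches $h+1$, enter stage $h+1$ with probability $(\Lambda_{h+1}/\Lambda_h)^{h+1}$, and otherwise output $0$.

During stage $h$, the quantity $x_h^{\text{height}}$ is a bounded martingale. Moreover, $x_h^{h+1}=(\Lambda_{h+1}/\Lambda_h)^{h+1}x_{h+1}^{h+1}$. Conditional on entering stage $h$, optional stopping therefore gives

$$x_h^h=\Pr[\text{output 1 in stage }h]+\Pr[\text{enter stage }h+1]\;x_{h+1}^{h+1}.$$

Iterating and using $x_h^h\to0$ shows that the output is $1$ with probability $x_1=\rho/16$.

Since $\Lambda_i/\Lambda_{i-1}=(1-i^{-2})^2$, stage $h$ is entered with probability at most

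$$\prod_{i=2}^h(1-i^{-2})^{2i}\le\exp\Big(-2\sum_{i=2}^h\frac1i\Big)\le\frac4{(h+1)^2}.$$

The drift per symbol is $(1-x_h)/(1+\rho)\ge1/6$, and a stage ends with displacement at most $1$. By Wald's identity, a stage uses at most $6$ symbols in expectation. The total is at most $24(\pi^2/6-1)<16$. □

**Proof of Proposition 1.** Set $w=\sqrt q/3$ and $s=\arcsin w\le1.02w$.

It suffices to move one coordinate by $0\le\delta\le w/9$. A general move is a sequence of such moves with total length $\|\theta-\theta'\|_1$. Each move supplies the correct input law to the next, and both bounds in (2) add.

Let $p(t)$ be the outcome probability at displacement $t$ in the required direction. Write

$$a=p(0),\qquad\tau=a(1-a),\qquad\zeta=\frac{\sin(\delta/2)}w\le\frac1{18}.$$

*Proposal.* Choose one of the following mutually exclusive branches.

- **(A)** With probability $\zeta$, take a shot $Y$ at $\delta/2+s$. Propose a flip if $Y\ne X$.
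- **(B)** With probability $16\zeta$, take a shot $Y$ at $\delta/2-s$. If $Y\ne X$, run Lemma 2 and propose a flip if it outputs $1$. To generate a symbol, take pairs of shots at $(0,\delta/2-s)$ until the two bits differ. The symbol is up if this pair equals $(X,Y)$, and down otherwise.
- **(C)** With probability $\zeta$, take a shot $Y$ at $0$. Also take a shot $W$, at $\delta/2+\pi/2$ if $X=0$ and at $\delta/2-\pi/2$ if $X=1$. Propose a flip if $Y\ne X$ and $W=1$.
- With the remaining probability, propose nothing.

*Filter.* If a flip is proposed, repeat the following round until it reaches a decision. With probability $w/(1+w)$, accept the flip. Otherwise take two shots at $0$, and reject the flip if they equal $(1,0)$.

A round accepts with probability $w/(1+w)$ and rejects with probability $\tau/(1+w)$. The filter thus accepts with probability $w/(w+\tau)$ and uses $2/(w+\tau)$ shots in expectation.

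*Validity of branch B.* If $p$ is identically $0$ or $1$, nothing is proposed and (2) is immediate. Otherwise put $b_\pm=p(\delta/2\pm s)$. We have $|\delta/2\pm s|\le0.36\sqrt q$ and $0.36\sqrt2<\log2$. By Lemma 1, the numbers

$$u_\pm=a(1-b_\pm),\qquad v_\pm=(1-a)b_\pm$$

satisfy $1/2\le u_\pm/v_\pm\le2$. For each sign, one of them is at most $\tau$, so $u_\pm+v_\pm\le3\tau$.

In branch B, the odds of the symbols are $u_-/v_-$ if $X=0$ and $v_-/u_-$ if $X=1$. Hence Lemma 2 applies.

*Exactness.* Averaging over $X$, the branches propose flips with the following probabilities.

| Branch | $0\to1$ | $1\to0$ |
|---|---|---|
| A | $\zeta v_+$ | $\zeta u_+$ |
| B | $\zeta u_-$ | $\zeta v_-$ |
| C | $\zeta\tau\,p(\delta/2+\pi/2)$ | $\zeta\tau\,p(\delta/2-\pi/2)$ |

We have $v_\pm-u_\pm=b_\pm-a$. By (8), the difference of the column sums is

$$\zeta(b_+-b_-)+2\zeta\tau p'(\delta/2)=2\zeta(w+\tau)\,p'(\delta/2).$$

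The filter multiplies this by $w/(w+\tau)$. Using (8) once more,

$$\Pr[X'=1]-a=2\sin(\delta/2)\,p'(\delta/2)=p(\delta)-p(0).$$

*Flip probability.* The entries of the table sum to at most $8\zeta\tau$. Therefore

$$\Pr[X'\neq X]\le8\zeta\tau\,\frac{w}{w+\tau}\le8\sin(\delta/2)\le4\delta.$$

*Cost.* Within branch B, Lemma 2 is called with probability $u_-+v_-$. Each symbol costs $2/(u_-+v_-)$ shots in expectation. By Wald's identity, this branch costs at most $1+32$ shots in expectation.

The filter contributes at most $8\zeta\tau\cdot2/(w+\tau)\le16\zeta$. The total is at most

$$(1+16\cdot33+2+16)\,\zeta=547\zeta\le821\,\delta/\sqrt q.\qquad\square$$

### B.2 Exactness of the Unlearner

**Proof of Theorem 1.** Step $k$ of the unlearner reads no old bits from later steps. We may therefore generate the two runs together, one step at a time. Let $\mathcal F_k$ contain $\theta_0$ and all randomness used by either run before step $k$.

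Given $\mathcal F_k$, both $\theta_k$ and $\theta_k'$ are fixed, and the old step-$k$ bits are independent with their prescribed laws. Each retained bit is transported with independent randomness. By Proposition 1, the new bits are conditionally independent and have the laws prescribed for training on $R$ at $\theta_k'$.

These conditional laws depend only on the past of the new record. By induction, the new record has the retraining law.

Step $k$ transports $rJM$ bits, each across distance $\|\Delta_k\|_1$. Summing (2) over the steps gives (3). The form of the update rule was not used. □

### B.3 Discrepancy under the Transport Coupling

In this subsection, unmarked norms are Euclidean.

**Lemma 3 (One-step bound).** *Let $c\ge1/2$. On the event that $\|T_R(\theta_k)-T_R(\theta_k')\|\le c\|\Delta_k\|$,*

$$\mathbb E\big[\|\Delta_{k+1}\|\mid\mathcal F_k\big]\le c\|\Delta_k\|+Bm/n.$$

*Proof.* Condition on $\mathcal F_k$. The pairs of old and new bits are independent. Each pair differs with probability at most $\rho=\min\{1,4\sqrt d\,\|\Delta_k\|\}$.

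Fix a retained example and a coordinate. Write its old gradient estimate as $UV$, where $U=\alpha\widehat f-y$ and $V=(\widehat f_+-\widehat f_-)/2$. Write the new estimate as $U'V'$. The pair $(U,U')$ is independent of $(V,V')$. With or without primes,

$$|U|\le2,\quad|V|\le1,\quad\operatorname{Var}U\le\frac1M,\quad\operatorname{Var}V\le\frac1{2M}.$$

The differences satisfy

$$\operatorname{Var}(U-U')\le\frac{4\rho}M,\qquad\operatorname{Var}(V-V')\le\frac{2\rho}M,$$

and each has squared mean at most $4\rho^2\le4\rho$.

For independent factors, $\operatorname{Var}(GH)=\operatorname{Var}(G)\,\mathbb EH^2+(\mathbb EG)^2\operatorname{Var}H$. Hence every individual gradient estimate has variance at most $3/M$. Applying the same formula to both terms of $UV-U'V'=(U-U')V+(V-V')U'$ gives

$$\operatorname{Var}(UV-U'V')\le2\Big(\frac{6\rho}M+\frac{12\rho}M\Big)=\frac{36\rho}M.$$

Let $e_z$ and $e_z'$ be the centered old and new estimates. The difference of the two averaged errors is

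$$\frac1n\sum_{z\in F}e_z+\sum_{z\in R}\Big(\frac{e_z-e_z'}n-\frac m{nr}e_z'\Big).$$

The summands are independent and $m\le r$. The variance per coordinate is therefore at most $72\rho/(nM)+9m/(n^2M)$.

Define

$$\beta=\frac{4\eta\sqrt d\,m}n,\qquad\kappa=\frac{288\eta^2d^{3/2}}{nM},\qquad\nu=\frac{3\eta}n\sqrt{\frac{dm}M}.$$

Adding the variance to the squared mean, which is controlled by (9), gives

$$\mathbb E\|\Delta_{k+1}\|^2\le(c\|\Delta_k\|+\beta)^2+\kappa\|\Delta_k\|+\nu^2\le(c\|\Delta_k\|+\beta+\kappa+\nu)^2.$$

The last inequality uses $2c\ge1$. Jensen's inequality and $\beta+\kappa+\nu\le Bm/n$ complete the proof. □

**Proof of Theorem 2(a).** Since $\Delta_0=0$, Lemma 3 gives $\mathbb E\|\Delta_k\|\le(Bm/n)\sum_{j<k}c^j$. Substitute this into (3), using $\|\Delta_k\|_1\le\sqrt d\,\|\Delta_k\|$ and $r\le n$. □

**Proof of Theorem 2(b).** Choose $c_0\in[1/2,1)$ and $\varrho>0$ such that $\|\nabla T\|\le c_0$ on the closed ball $\mathcal B$ of radius $\varrho$ about $\theta^*$. Choose $k_0$ such that the $k_0$-th point of the orbit is within $\varrho/2$ of $\theta^*$. Let $L\ge1$ be a Lipschitz constant of $T$. Choose $\chi>0$ with

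$$\chi\sum_{j<k_0}L^j\le\varrho/2,\qquad\chi\le(1-c_0)\varrho.$$

Consider any sequence that starts at $\theta_0$ and satisfies $\|x_{k+1}-T(x_k)\|\le\chi$. The first inequality puts it in $\mathcal B$ at time $k_0$. The second keeps it there.

Choose $\xi\le(1-c_0)/2$ with $\xi(1+4\eta\sqrt d)\le\chi/2$. By (9), both $T_D$ and $T_R$ are within $\chi/2$ of $T$. Let $G_k\in\mathcal F_k$ be the event that every update before step $k$, in both runs, is within $\chi/2$ of its conditional mean.

On $G_k$, Lemma 3 applies with $c=L+1$ if $k<k_0$. If $k\ge k_0$, both iterates lie in $\mathcal B$, so it applies with $c=(1+c_0)/2<1$. Since $G_{k+1}\subseteq G_k$, iteration gives

$$\mathbb E\big[\|\Delta_k\|\mathbf 1_{G_k}\big]\le C_1m/n,$$

where $C_1$ depends only on the fixed objects.

Each gradient coordinate averages at least $n/2$ conditionally independent variables in $[-2,2]$. Define $b$ by $3b=\chi^2/(64\eta^2d)$. Hoeffding's inequality and a union bound give $\Pr[G_k^c]\le4dKe^{-3bn}$.

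Equation (1) always gives $\|\Delta_k\|\le4\eta\sqrt d\,K$. For $K\le e^{bn}$, it follows that

$$\mathbb E\big[\|\Delta_k\|\mathbf 1_{G_k^c}\big]\le16\eta d^{3/2}e^{-bn}\le\frac{16\eta d^{3/2}}{bn}.$$

Substituting both estimates into (3) proves (5). □

## C Proofs of the Lower Bounds

Throughout this appendix, $c=1/e$ and $\eta=1/8$. Let $\widehat g_k$ be the averaged gradient estimate at step $k$. Then

$$\theta_k=c^k\theta_0-\eta\sum_{j<k}c^{k-1-j}\,\widehat g_j. \tag{10}$$

The labels will be $\pm1$, so each $\widehat g_j$ is rational. Since $c$ is transcendental and $\theta_0$ is fixed, *the final model determines every $\widehat g_j$*. For given $n,M,K$, we only need $c$ to avoid the roots of finitely many polynomials, so nearby rational values also work.

### C.1 Depolarizing Readout

**Construction.** Put

$$\mu=m/n,\qquad\sigma=\max\{2\sqrt q,\mu\}\le\tfrac12,\qquad V=(1+\sigma^2)^{-1/2},\qquad v=\frac V{1-q}.$$

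Since $(1-q)^2(1+4q)\ge1$, we have $v\le1$. Retained examples have label $+1$ and state

$$|\psi_\varphi\rangle=\big(R_y(\tfrac\pi2-\varphi)\otimes I\big)\Big(\sqrt{\tfrac{1+v}2}\,|00\rangle+\sqrt{\tfrac{1-v}2}\,|11\rangle\Big).$$

Forgotten examples have label $-1$ and the known state $|\psi_{\varphi_*}\rangle$. We define $\varphi_*$ and the initialization by

$$(1-c)(\sigma-\varphi_*)=\eta(1-2\mu)V\cos\sigma,\qquad\theta_0=\varphi_*-\sigma. \tag{11}$$

The circuit rotates and measures the first qubit. On retained examples it gives $f_\theta=-V\sin(\theta-\varphi)$. The gradient estimate of a retained example is therefore the average of $2M$ independent signs with mean $V\cos(\theta-\varphi)$.

With $t=\varphi-\theta$, the Fisher information of one such sign about $\varphi$ is

$$\frac{V^2\sin^2t}{1-V^2\cos^2t}=1-h(t),\qquad h(t)=\frac{\sigma^2}{\sigma^2+\sin^2t}.$$

Let $I_D$ be the Fisher information of the original record at $\varphi_*$. Let $I_R$ be that of the retrained *model*. By (10), this model determines the sum of the signs at each step, so it is a sufficient statistic for the retraining record.

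Conditional Fisher information adds over steps, and the forgotten examples contribute none. Writing $t_k^Z=\varphi_*-\theta_k$ for training on $Z$ at $\varphi=\varphi_*$, we obtain

$$I_R-I_D=2rM\sum_{k=1}^{K-1}\big(\mathbb Eh(t_k^D)-\mathbb Eh(t_k^R)\big). \tag{12}$$

The next lemma adapts the information bound of Braunstein & Caves (1994) to a random number of copies.

**Lemma 4 (Information supplied by copies).** *Every exact unlearner satisfies $\sup_\varphi\mathbb E_\varphi Q\ge I_R-I_D$.*

*Proof.* Let $\mathsf F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$ be the fidelity of two positive operators. It is nondecreasing under channels, additive over orthogonal blocks, multiplicative over tensor products, and at most $\sqrt{\operatorname{Tr}\rho\operatorname{Tr}\rho'}$ (Watrous, 2018, Chapter 3).

Compare the executions at $\varphi_*$ and $\varphi_*+x$, for small $x$. Their initial states are the two laws of the record. The two data states have overlap $\cos(x/2)$.

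Just before copy $j$ is supplied, the unlearner's state splits into a halted block and a running block. The running block has trace $\Pr[Q\ge j]$. Supplying the copy multiplies the fidelity of the running blocks by $\cos(x/2)$. The total fidelity thus falls by at most

$$\big(1-\cos\tfrac x2\big)\,\frac{\Pr_{\varphi_*}[Q\ge j]+\Pr_{\varphi_*+x}[Q\ge j]}2.$$

No other operation decreases it. Truncate after finitely many copies, and then let the truncation grow. The unlearner halts almost surely, so the output laws converge, and

$$1-\mathsf F(\text{outputs})\le1-\mathsf F(\text{records})+\big(1-\cos\tfrac x2\big)\sup_\varphi\mathbb E_\varphi Q.$$

Both classical families have fixed finite support and smooth positive probabilities. For such a family with Fisher information $I$, we have $1-\mathsf F=Ix^2/8+o(x^2)$. Divide by $x^2/8$ and let $x\to0$. □

**Proof of Theorem 3.** It remains to bound (12) from below. At $\varphi=\varphi_*$,

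$$t_{k+1}^Z=G_Z(t_k^Z)+\eta\xi_k,\qquad G_Z(t)=ct+(1-c)\varphi_*+\eta s_ZV\cos t,$$

where $s_D=1-2\mu$ and $s_R=1$. These maps satisfy $0\le G_Z'\le1/2$ and $|G_Z''|\le1/8$. The error $\xi_k$ is conditionally centered. Its conditional variance is at most $(\sigma^2+(t_k^Z)^2)/(2rM)$.

*Deterministic orbits.* Let $\bar t_k^Z$ be the orbit of $\sigma$ under $G_Z$. By (11), $\bar t_k^D=\sigma$ for all $k$. Also,

$$g:=G_R(\sigma)-\sigma=\tfrac14\mu V\cos\sigma\in[\mu/6,\mu/4].$$

Induction gives $\sigma+g\le\bar t_k^R\le\sigma+2g\le2\sigma$ for $k\ge1$.

For $t\in[\sigma,2\sigma]$, the ratio $z=\sin t/\sigma$ lies in $[0.95,2]$, and $\cos t\ge1/2$. Hence

$$-h'(t)=\frac{2z}{(1+z^2)^2}\,\frac{\cos t}\sigma\ge\frac2{25\sigma}.$$

It follows that

$$h(\bar t_k^D)-h(\bar t_k^R)\ge\frac\mu{75\sigma}\qquad(k\ge1). \tag{13}$$

*Fluctuations.* For either run, let $x_k=t_k^Z-\bar t_k^Z$, so that $x_0=0$. Since $(t_k^Z)^2\le8\sigma^2+2x_k^2$,

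$$\mathbb Ex_{k+1}^2\le\frac14\mathbb Ex_k^2+\frac{9\sigma^2+2\mathbb Ex_k^2}{128rM}.$$

This implies $\mathbb Ex_k^2\le\sigma^2/(10rM)$ for all $k$.

Taylor's theorem gives $|\mathbb Ex_{k+1}|\le\frac12|\mathbb Ex_k|+\frac1{16}\mathbb Ex_k^2$. Thus $|\mathbb Ex_k|\le\sigma^2/(80rM)$.

Everywhere, $|h'|\le1/\sigma$ and $|h''|\le3/\sigma^2$. A second application of Taylor's theorem yields

$$\big|\mathbb Eh(t_k^Z)-h(\bar t_k^Z)\big|\le\frac\sigma{80rM}+\frac3{20rM}\le\frac1{6rM}. \tag{14}$$

Combining (12)–(14) with $2r\ge n$ gives

$$I_R-I_D\ge(K-1)\Big(\frac{Mm}{75\sigma}-\frac23\Big).$$

Finally, $m/\sigma\ge\frac12\min\{n,m/\sqrt q\}$. Lemma 4 now proves (7). □

### C.2 Noiseless and Damping Readouts

**Proof of Theorem 4.** We use the polynomial method (Beals et al., 2001), counting zeros with multiplicity.

Retained examples have label $+1$ and state $U_\varphi|0\rangle$, where $U_\varphi=R_y(\pi/2-\varphi)$. The forgotten example has label $-1$ and any fixed state. Set $\theta_0=0$.

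Put $\kappa=1-\gamma$ for amplitude damping, and $\kappa=1$ in case (a). On a retained example, the $Z$-outcome $-1$ has probability

$$\kappa\cos^2\frac{\theta-\varphi}2\ \text{ at }\theta+\frac\pi2,\qquad\kappa\sin^2\frac{\theta-\varphi}2\ \text{ at }\theta-\frac\pi2. \tag{15}$$

At retraining step $k$, let $S_k$ be the number of $-1$ outcomes at the first shift minus the number at the second. Then $\widehat g_k=S_k/(rM)$. By (10), a possible final model $\theta'$ determines all $S_k$ and all iterates $\theta_k'$. Its probability therefore factors as

$$P_R(\theta'\mid\varphi)=\prod_{k<K}\Pr[S_k\mid\theta_k',\varphi]. \tag{16}$$

*Zeros of the retraining probability.* If $S_k>0$, at least $S_k$ outcomes at the first shift equal $-1$. By (15), factor $k$ then has a zero of order at least $2S_k$ at $\varphi=\theta_k'+\pi$. If $S_k<0$, it has a zero of order at least $2|S_k|$ at $\varphi=\theta_k'$.

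When $\kappa=1$, factor $k$ is a constant multiple of

$$\cos^{2(rM+S_k)}\frac{\theta_k'-\varphi}2\;\sin^{2(rM-S_k)}\frac{\theta_k'-\varphi}2.$$

Its zeros then have total order $4rM$ in each period of length $2\pi$.

*The original record does not share these zeros.* Call $\theta'$ *good* if $r$ does not divide $S_0$. Since $r=n-1$ is coprime to $n$, goodness implies $S_0/(rM)\notin\mathbb Z/(nM)$. Every averaged gradient in the original run does belong to $\mathbb Z/(nM)$.

Compare coefficients of powers of $c$ in (10). For a good model, the iterates $\theta_1',\dots,\theta_{K-1}'$ are distinct, and they differ from every iterate of every possible original run. All iterates have magnitude at most $\eta/(1-c)<1/5$, so these distinctions persist modulo $\pi$.

By (15), the likelihood $L(\omega\mid\varphi)$ of a possible original record $\omega$ can vanish only when $\varphi$ equals one of its iterates modulo $\pi$. It is therefore positive at all the zeros found above with $k\ge1$.

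*Counting queries.* Let $A_t(\varphi)$ be the probability that, given $\omega$, the unlearner outputs the good model $\theta'$ after at most $t$ queries.

The entries of each query are Laurent polynomials of degree at most one in $e^{i\varphi/2}$. Thus $A_t$ is a Laurent polynomial of degree at most $2t$ in this variable. Unless it vanishes identically, it has at most $4t$ zeros in $[0,4\pi)$, counted with multiplicity.

The unlearning guarantee implies, for every $\varphi$,

$$0\le L(\omega\mid\varphi)\,A_t(\varphi)\le e^\epsilon P_R(\theta'\mid\varphi).$$

Hence $A_t$ inherits the zeros of factors $1,\dots,K-1$ of (16), with at least the same orders. Each occurs twice in $[0,4\pi)$.

Almost surely, the realized record, output and query count have positive probability, so the corresponding $A_t$ is not identically zero. Whenever the output is good, we conclude that

$$Q\ge\sum_{k=1}^{K-1}|S_k|,\qquad\text{and}\qquad Q\ge2rM(K-1)\ \text{ if }\kappa=1. \tag{17}$$

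*Typical outputs.* Choose $\varphi_0\in(0,1/10)$ such that $M\kappa\cos\varphi_0$ is not an integer. Under retraining at $\varphi_0$, the ratio $S_0/r$ converges in probability to this number. The retrained model is therefore good with probability $1-o(1)$.

The conditional mean of $S_k/(rM)$ is $\kappa\cos(\theta_k'-\varphi_0)\ge0.95\kappa$. By Hoeffding's inequality, $S_k\ge\frac23\kappa rM$ for all $k<K$ with probability $1-o(1)$.

Both events are determined by the final model. Under the unlearner, their failure probabilities increase by at most the factor $e^\epsilon$. Since $N_R=2rMK$, equation (17) proves both parts. □
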